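# Emit Without a Head Start: The Tradeoff Between Preprocessing and Delay for Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly the edges of a minimum spanning tree can be emitted one by one. The input is a connected, simple, undirected, weighted graph with $n$ vertices and $m$ edges, given as adjacency lists with constant-time degree queries. Combined with the recent linear-time algorithm for minimum spanning trees, the results of Casel and Neubert give delay in the order of the maximum degree $\Delta$ without preprocessing, and delay in the order of the average degree $\overline\Delta$ after $O(n)$ preprocessing. They left the range in between open.

We improve both bounds and determine the tradeoff up to constant factors. A deterministic algorithm achieves delay $O(\overline\Delta+\min(\Delta,\sqrt m,m/p))$ after $O(p)$ preprocessing, for every $p\ge0$. A Las Vegas algorithm needs no preprocessing, and the expectation of its *largest* delay is $O(\overline\Delta)$, which is optimal on every input. We also prove lower bounds, in the query model, for algorithms that never err. For preprocessing up to $m/2$, they match our upper bounds for every degree sequence and every probability of missing a deadline.

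## 1 Introduction

When a solution is consumed piece by piece, its consumer can start before the computation has finished. What matters is then the *preprocessing* time before output begins and the largest *delay* between consecutive pieces. This view has been applied to sorting [PN06], shortest distances [CFNS24] and scheduling [NC24]. Casel and Neubert [CN25] applied it to the edges of a minimum spanning tree (MST).

Let $\mathcal T$ be the runtime of a total-time MST algorithm. For undirected weighted graphs, Casel and Neubert obtain delay $O(\Delta+\mathcal T/n)$ without preprocessing and delay $O(\mathcal T/n)$ with $O(n)$ preprocessing [CN25, Theorems 6 and 7]. Their adversary rules out that preprocessing and delay are both in $o(\Delta)$ [CN25, Theorem 5]. They leave open whether preprocessing in $\Omega(\Delta)\cap o(n)$ allows a delay in $\Omega(\mathcal T/n)\cap o(\Delta+\mathcal T/n)$.

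Khanna, Putterman and Song [KPS26] have since shown that $\mathcal T=O(m)$. This turns $\mathcal T/n$ into $O(\overline\Delta)$ but does not touch the open range. For sparse graphs with a vertex of linear degree, both guarantees still allow linear time before the first edge appears.

### Our Contribution

We close this gap, for deterministic and for Las Vegas algorithms. Let $N(d)$ be the number of vertices of degree greater than $d$, and put
$$h_p=\min\{d\ge1 : N(d)\le p+d\}.$$
Then $h_0$ is the $h$-index of the graph, and $h_p=O(\min(\Delta,\sqrt m,m/p))$ up to rounding. Table 1 compares our results with the earlier ones.

- **Deterministic** enumeration is possible with preprocessing $O(p)$ and delay $O(\overline\Delta+h_p)$ (Theorem 7). Without preprocessing the delay is $O(\overline\Delta+h_0)\subseteq O(\min(\Delta,\sqrt m))$.
- **Randomized** enumeration needs no preprocessing for an expected largest delay of $O(\overline\Delta)$, and $\lceil\log n\rceil$ random bits suffice (Theorem 9). More precisely, a random vertex order and $O(p)$ preprocessing give delay $O(\overline\Delta+d)$, except with at most the probability that $p+d$ distinct random vertices all have degree greater than $d$ (Theorem 8). The output is always correct.
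- **Matching lower bounds** hold for every degree sequence, against all algorithms that never err and access the graph by degree and neighbor queries (Theorem 2). Consider any such algorithm with preprocessing $p\le m/2$. Whatever delay and success probability it guarantees for a degree sequence, ours guarantees too, up to constant factors in preprocessing and delay (Corollary 10).

In the open range of [CN25], the answer is that deterministic enumeration with preprocessing $p$ and delay $d$ is possible in the worst case if and only if $p\cdot d=\Omega(m)$ (Corollary 11). Their $\Omega(\Delta)$ bound is consistent with our results: its adversary is adaptive, so it applies to deterministic algorithms, and its graphs have $\Delta=O(\sqrt m)$.

| Setting | [CN25] with [KPS26] | This paper | Optimal for |
|---|---|---|---|
| Deterministic, no preprocessing | delay $O(\Delta)$ | delay $O(\overline\Delta+h_0)$ | every degree sequence |
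| Deterministic, preprocessing $O(p)$, $p\in o(n)$ | delay $O(\Delta)$ | delay $O(\overline\Delta+h_p)$ | every degree sequence, up to a constant factor in $p$ |
| Las Vegas, no preprocessing | delay $O(\Delta)$ | expected largest delay $O(\overline\Delta)$ | every input |
| Delay $O(\overline\Delta)$ with probability $1-1/n$ | preprocessing $O(n)$ | preprocessing $O(\log n)$ | sparse graphs in the worst case |

*Table 1: MST enumeration for undirected weighted graphs. With a slower comparison-based MST algorithm as black box, $\overline\Delta$ becomes $\mathcal T/n$ in our upper bounds, so the improvement does not depend on [KPS26].*

We take from [CN25] the model, the three-phase structure of the algorithm, the use of one Borůvka step [Bor26] to gain a reserve of edges, and the idea of handling vertices of low degree first. They sort all vertices by degree in advance. We search for vertices of low degree during the enumeration, and the search itself sets the pace of the output. Thus the algorithm needs to know neither $m$ nor the delay it aims for. The main new ingredient is the lower bound, which shows that following edges is essentially no better than uniform sampling for finding such vertices.

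Several other tools have earlier sources. Holding back outputs to even out the delay goes back to Goldberg [Gol91]; see also [CS21]. Adler and Fahey [AF21] use sampling to avoid linear preprocessing in approximate query enumeration. Eppstein and Spiro [ES12] introduced the $h$-index as a parameter for graph algorithms. Degree-preserving switchings are a standard tool, both for connected graphs [Tay81] and for analyzing the exploration of random graphs with given degrees [JPRR18]. The covering argument in Theorem 9 is the usual proof of the one-sided maximal inequality (Riesz's rising sun lemma).

## 2 Preliminaries and Techniques

### 2.1 Graph Notation and Data Structure

An input is a connected simple graph on the vertex IDs $1,\dots,n$, where $n\ge2$, with real edge weights. It is stored as adjacency lists. The algorithm knows $n$, and it can obtain a degree or compare two weights in constant time. As in [CN25], we use the word RAM with *lazy-initialized* arrays, which can be reserved in constant time. Logarithms have base 2, and $\overline\Delta=2m/n$.

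Counting edge endpoints gives
$$N(d)\le 2m/d\quad(d\ge1)\qquad\text{and}\qquad \sum_{d\ge0}N(d)=2m. \tag{1}$$
Hence $h_p\le\Delta$, $h_p\le\lceil\sqrt{2m}\rceil$, and $h_p\le\lceil 2m/p\rceil$ for $p\ge1$.

The probability that $t$ distinct random vertices all have degree greater than $d$ is
$$q(t,d)=\prod_{s=0}^{t-1}\frac{N(d)-s}{n-s}\quad\text{if }t\le N(d),\qquad q(t,d)=0\quad\text{otherwise.}$$
This function is non-increasing in both arguments. Since its factors are non-increasing in $s$,
$$q(t+t',d)\le q(t,d)\,q(t',d)\le q(t,d)\,(N(d)/n)^{t'}. \tag{2}$$

### 2.2 Spanning Trees

We order edges by weight and break ties lexicographically by their endpoints. This strict order determines a unique MST $T^*$. By the cut property, $T^*$ contains the smallest edge $e(v)$ at every vertex $v$.

Our algorithms call a deterministic comparison-based MST algorithm as a black box. Its space complexity is $\mathcal S$. Its runtime is at most $\mathcal T=\mathcal T(n,m)\ge m$, and we assume that this bound can be computed in $O(m)$ steps.

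**Theorem 1** ([KPS26] with [PR02]; see [GHM26, Lemma 3.3] and [Sun26, Theorem 6.5]). *A minimum spanning forest of a graph with $n$ vertices and $m$ edges can be computed deterministically in $O(n+m)$ time and space, using only comparisons on the weights.*

A folklore argument reduces the working space: read the edges in batches of $n$, and keep only the minimum spanning forest of those read so far. So we may take $\mathcal T=O(m)$ and $\mathcal S=O(n)$.

### 2.3 Enumeration of Solution Parts

An enumeration algorithm must emit every edge of one MST exactly once. Let $p\ge0$ and $d\ge1$. A run *meets $(p,d)$* if it emits its first edge within $p+d$ steps and every further edge within $d$ steps of the previous one. In particular, its $k$-th edge appears within $p+kd$ steps. The *largest delay* of a run without preprocessing is the least $d$ for which it meets $(0,d)$.

Randomized algorithms are *Las Vegas*: every run is correct, and only the timing is random. Probabilities refer to the algorithm's random choices on a fixed input.

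### 2.4 Amortized Analysis for Upper Bounds

As in [CN25], computed edges wait in a *solution queue*. The algorithm first accumulates a reserve of $\Omega(n)$ edges in this queue. It then emits the reserve slowly while the black box runs, and finally emits the remaining edges.

### 2.5 Proof Techniques for Lower Bounds

The algorithm accesses the input by two kinds of queries.

- A *degree query* returns the degree of a vertex.
- A *neighbor query* returns the $i$-th entry in the list of a vertex, together with its weight.

This includes the sequential access of [CN25]. One step contains at most one query or one emission, and all other computation may be free. A vertex is *touched* once its ID has occurred in a query, an answer or an emitted edge. Each step touches at most two new vertices.

To show that a run cannot have emitted $k$ edges, we construct a second input that gives the same answers and on which these edges are wrong. For randomized algorithms we combine this with averaging over a random input, as in Yao's principle [Yao77].

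## 3 Theoretical Results

### 3.1 Lower Bounds for Every Degree Sequence

**Theorem 2.** *Let $\delta$ be the degree sequence of a connected simple graph with $n$ vertices and $m$ edges. Let $A$ be a Las Vegas algorithm that is correct on all inputs with $n$ vertices. If $m\ge2n$, it suffices that $A$ is correct on the inputs with degree sequence $\delta$. For all integers $p\ge0$ and $d\ge1$ the following hold.*

1. *If any run of $A$ on an input with degree sequence $\delta$ meets $(p,d)$, then $p+(n-1)d\ge m$.*
2. *On some input with degree sequence $\delta$, algorithm $A$ fails to meet $(p,d)$ with probability at least $q(16(p+d),16d)$.*

Some correctness requirement beyond $\delta$ is needed for very sparse graphs: an algorithm that is promised a tree may emit any edge it sees.

The proof has two parts. Lemmas 3 and 4 show that an algorithm may touch only vertices of high degree for a long time. Lemma 5 shows that such vertices certify few MST edges.

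We view $\delta$ as a degree function on a vertex set $W$. For a set $R$ of vertex pairs, let $\mathcal G(R)$ be the set of connected simple graphs on $W$ that have degrees $\delta$ and contain $R$.

**Lemma 3.** *Let $v,x,u$ be distinct vertices such that $\delta(x)<\delta(u)$ and neither $x$ nor $u$ is an endpoint of a pair in $R$. Then*
$$|\{G\in\mathcal G(R): vx\in G\}|\le 2\,|\{G\in\mathcal G(R): vu\in G\}|.$$

*Proof.* For $G\in\mathcal G(R)$, let $Z$ be the set of vertices outside $\{x,u\}$ that are adjacent to exactly one of $x$ and $u$. Call two graphs equivalent if they have the same set $Z$ and differ only in edges between $Z$ and $\{x,u\}$. We prove the inequality within each class. If $v\notin Z$, then $v$ is adjacent to both or to neither of $x$ and $u$, so assume $v\in Z$.

A graph in the class is determined by the set $X\subseteq Z$ of neighbors of $x$. The degrees fix $a=|X|$ and $b=|Z\setminus X|=a+\delta(u)-\delta(x)>a$. We may assume $a\ge1$. Every $a$-subset of $Z$ defines a simple graph that has degrees $\delta$ and contains $R$. Call the subset *good* if this graph is connected. Let $g$ be the number of good sets that avoid $v$. We must show that at most $2g$ good sets contain $v$.

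Identifying $x$ with $u$ yields the same connected graph for every $X$. Therefore $X$ is good if and only if its graph has a path from $x$ to $u$. If $x$ and $u$ are adjacent or have a common neighbor, all sets are good, and a fraction $a/(a+b)<1/2$ of them contain $v$.

Otherwise, partition $Z$ into *blocks* according to the components of $G-x-u$. Then $X$ is good if and only if it is not a union of blocks. There are two types of good sets $X\ni v$.

*Type 1: $X-v$ is a union of blocks.* Since $X$ is good, the block of $v$ has another element. Fix one such element $y$, independently of $X$. The set $X-v$ is disjoint from this block. So $X-v+y$ has size $a$, and it is good because it contains $y$ but not $v$. This map is injective, so there are at most $g$ sets of type 1.

*Type 2: $X-v$ is not a union of blocks.* Consider the $b$ sets $X-v+y$ with $y\in Z\setminus X$. Any two of them intersect in $X-v$, so at most one is a union of blocks. Hence at least $b-1\ge a$ of them are good. Conversely, a good set that avoids $v$ arises in this way from at most $a$ sets $X$, one for each choice of $y$. So there are at most $g$ sets of type 2. ∎

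The *random input* is defined as follows. Choose $G$ uniformly from $\mathcal G(\emptyset)$, assign the IDs to $W$ by a uniformly random bijection, and order every adjacency list uniformly at random, all independently. Every edge has weight 2.

**Lemma 4.** *Let $D\ge1$ and $\tau\le N(D)$. For any algorithm run on the random input, the probability that none of the first $\tau$ touched vertices has degree at most $D$ is at least $q(2\tau,D)$.*

*Proof.* Fix the algorithm's random choices. Call a vertex *high* if its degree exceeds $D$ and *low* otherwise, and write $N=N(D)$. For the analysis, we reveal the identity in $W$ of each vertex when it is first touched. Degree queries then give no further information.

Condition on a history in which $s<\tau$ vertices have been touched, all of them high. Let $R$ be the set of edges read, and let $r_v$ be the number of entries read in the list of $v$. Only graphs in $\mathcal G(R)$ are consistent with this history. Each of them is consistent with exactly
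$$(n-s)!\,\prod_{v}(\delta(v)-r_v)!$$
choices of IDs and list orders. So $G$ is uniform on $\mathcal G(R)$, and the unrevealed IDs and list entries are uniformly permuted.

Put $\rho_s=(N-s)/(n-s)$. A new vertex can be touched in two ways.

- The algorithm names an unused ID. The corresponding vertex is uniform among the untouched ones, so it is high with probability $\rho_s$.
- The algorithm reads a new entry in the list of a touched vertex $v$. An untouched vertex $x$ is returned with probability $\Pr[vx\in G]/(\delta(v)-r_v)$. By Lemma 3, each untouched low vertex is at most twice as likely as each untouched high vertex. Given that the answer is untouched, it is therefore high with probability at least
$$\frac{N-s}{(N-s)+2(n-N)}=\frac{\rho_s}{2-\rho_s}\ge\rho_s^2 .$$

Multiplying over $s=0,\dots,\tau-1$ gives probability at least $q(\tau,D)^2$, which is at least $q(2\tau,D)$ by (2). ∎

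Below, $G-R$ denotes $G$ with the edges of $R$ deleted, and $\deg_R(v)$ is the number of edges of $R$ at $v$.

**Lemma 5.** *Let $G$ be a connected simple graph, and let $R$ be a set of its edges whose endpoints all have degree greater than $D\ge1$. In each of the following cases there is a connected simple graph $G'\supseteq R$ on the same vertices such that $G'-R$ has at most $1+6|R|/D$ components.*

1. *Some vertex $z$ is not an endpoint of $R$. Then $G'$ can be chosen with the degrees of $G$ at all vertices other than $z$.*
2. *We have $m-n\ge|R|+D^2/8$. Then $G'$ can be chosen with the degrees of $G$ at all vertices.*

*Proof.* All modifications below keep $R$ and only merge components of the graph without $R$. They therefore preserve connectivity.

*Case 1.* In each component of $G-R$ that has an edge and does not contain $z$, replace one edge $ab$ by $az$ and $bz$. These edges are new, since all neighbors of $z$ lie in the component of $z$. Afterwards, every component not containing $z$ is a single vertex $v$. Such a vertex has $\deg_R(v)=\deg(v)\ge1$, and hence $\deg_R(v)>D$. There are at most $2|R|/D$ of them.

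*Case 2.* Among the connected simple graphs that contain $R$ and have the degrees of $G$, choose $G'$ so that $U=G'-R$ has as few components as possible. The graph $U$ has $m-|R|$ edges and at most $n-1$ bridges. So more than $D^2/8$ of its edges lie on cycles, and these edges have more than $D/2$ endpoints. One of these endpoints, $b$, has $\deg_R(b)\le4|R|/D$. Let $ab$ be an edge on a cycle of $U$.

At most $1+4|R|/D$ components of $U$ contain $b$ or an $R$-neighbor of $b$. Let $K$ be any other component. We claim that every vertex $a'\in K$ is an endpoint of $R$. This is clear if $K=\{a'\}$, since $G'$ is connected.

Otherwise, let $a'b'$ be an edge of $U$, and suppose $aa'\notin R$. We also have $bb'\notin R$ by the choice of $K$. Neither pair is in $U$, since each joins two components. Replace $ab$ and $a'b'$ by $aa'$ and $bb'$. The degrees are unchanged. The component of $b$ stays connected because $ab$ was on a cycle, and each of the at most two pieces of $K-a'b'$ becomes attached to it. This contradicts the choice of $G'$. So $aa'\in R$, and the claim follows.

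For any $v\in K$ the claim gives
$$D<\deg(v)\le\deg_R(v)+|K|-1\le\sum_{y\in K}\deg_R(y).$$
Hence there are at most $2|R|/D$ such components $K$. ∎

*Proof of Theorem 2.* For part 1, suppose that some edge has been neither read nor emitted when the last edge appears. Making it the unique lightest edge leaves the run unchanged and makes the output wrong. So the run takes at least $m$ steps.

For part 2, put $D=16d$. We may assume $N(D)\ge16(p+d)$, since the bound is zero otherwise. Let
$$k=\max(1,\lceil p/d\rceil)\qquad\text{and}\qquad t=p+kd.$$
Then $k\le n-1$, $t\le2kd$ and $t\le2(p+d)$. A run that meets $(p,d)$ emits $k$ edges within $t$ steps.

The first $t$ steps touch at most $2t$ vertices. By Lemma 4 and averaging, there is a fixed input $G$, with degree sequence $\delta$ and all weights 2, on which all these vertices have degree greater than $D$ with probability at least $q(4t,D)\ge q(16(p+d),D)$. We show that no such run emits $k$ edges within $t$ steps.

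Suppose one does. Let $R$ be the set of edges read or emitted in these steps. Since $A$ is correct, $R$ consists of edges of $G$, and $|R|\le t$.

If $m<2n$, apply case 1 of Lemma 5 with an untouched vertex $z$, which exists because $2t<N(D)$. If $m\ge2n$, then (1) gives $m\ge N(D)D/2\ge128d(p+d)$, and so
$$m-n\ge m/2\ge64d(p+d)\ge t+D^2/8.$$
Thus case 2 applies. In both cases we obtain a graph $G'\supseteq R$ on which $A$ must be correct and in which all touched vertices keep their degrees.

Give the edges of $R$ weight 2 and all other edges of $G'$ weight 1. Keep the IDs, and put the list entries that were read at their old positions. With the same random choices, $A$ performs the same first $t$ steps on $G'$. So it emits $k$ edges of weight 2.

However, the number of weight-2 edges in an MST of $G'$ is one less than the number of components of $G'-R$. This is at most
$$6t/D\le 12kd/(16d)<k,$$
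a contradiction. ∎

### 3.2 Enumeration with Little Preprocessing

The algorithm takes an integer $p\ge0$ and an order $\pi$ of the vertices whose next element is available in constant time. We assume $n\ge12$, since smaller inputs can be solved in constant time.

To *probe* means to take the next vertex $v$ of $\pi$, add its degree to a running sum, and append $v$ to the bucket $B[\deg(v)]$. Once $\pi$ is exhausted, probing does nothing. The bucket array has length $2n$. It is lazy-initialized, as is an array $F$ of length $n$ with default value NIL.

**Phase 1: Credit Accumulation.** The preprocessing consists of $2p$ probes. It is followed by $\lceil n/2\rceil$ rounds.

```
for i = 1, ..., ⌈n/2⌉ do
    for j = 1, 2, 4, 8, ... do
        probe 2j times
        if one of B[1], ..., B[j] is non-empty then leave this loop
    remove a vertex v from a non-empty bucket among B[1], ..., B[j]
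    scan the list of v to find e(v) = {v,u}
    F[v] = u
    if F[u] ≠ v then append {v,u} to the solution queue
    if i ≡ 1 (mod 4) then emit one edge from the solution queue
```

The inner loop stops at the latest when $j\ge n$, because then all vertices have been probed and only $i-1<n$ have been removed.

**Phase 2: Extension.** Each round probes at least twice, so the algorithm now knows $m$. Let $c_0$ be a sufficiently large constant. The algorithm first computes $\mathcal T$, and meanwhile emits one edge every $c_0\lceil m/n\rceil$ steps. It then computes $T^*$ with the black box and enqueues every $\{u,v\}\in T^*$ with $F[u]\ne v$ and $F[v]\ne u$. During this work it emits one edge every $c_0\lceil\mathcal T/n\rceil$ steps.

**Phase 3: Output Finalization.** The algorithm emits the rest of the solution queue.

The delay depends on how vertices of low degree are spread over $\pi$. Call $\pi$ *$d$-bad* if there is an integer $i\ge1$ such that
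$$L_i=2(p+d+i-1)<n$$
and fewer than $i$ of the first $L_i$ vertices of $\pi$ have degree at most $d$. The algorithm does not depend on $d$, so the next lemma applies to all $d$ at once.

**Lemma 6.** *For every $\pi$, the algorithm emits each edge of $T^*$ exactly once. It uses $O(n+\mathcal S)$ space, including $\Theta(n)$ lazy-initialized memory. If $d\ge8\overline\Delta$ is an integer and $\pi$ is not $d$-bad, the run has preprocessing in $O(p)$ and delay in $O(d+\mathcal T/n)$.*

*Proof.* **Correctness.** Phase 1 enqueues only edges $e(v)\in T^*$, and the test on $F$ prevents repetitions. Phase 2 enqueues exactly the other edges of $T^*$. It remains to check that the queue is non-empty whenever an edge is due.

An edge equals $e(v)$ for at most two vertices $v$. After $i$ rounds, at least $\lceil i/2\rceil$ edges have thus been enqueued, while $\lceil i/4\rceil$ are due. After $r=\lceil n/2\rceil$ rounds, the queue holds at least
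$$\frac r2-\frac{r+3}4\ge\frac n8-\frac34\ge\frac n{16}$$
edges. The two stages of phase 2 take $O(m)$ and $O(\mathcal T)$ steps. For large enough $c_0$, each stage emits at most $n/32$ edges, so the reserve suffices.

**Time Complexity.** A round that ends with the value $j$ takes $O(j)$ steps, including the scan of the list of $v$. We claim that $j<2d$ in every round.

Suppose that round $i$ ends with $j\ge2d$. Then the test failed for $j/2\ge d$. At that moment at least $\min(n,L_i)$ vertices had been probed. Every probed vertex of degree at most $d$ had been removed in an earlier round, so there were fewer than $i$ of them.

If $L_i<n$, this makes $\pi$ $d$-bad. If $L_i\ge n$, the whole graph has at most $i-1<n/2$ vertices of degree at most $d$. But (1) gives $N(d)\le n/8$. Both cases are contradictions, which proves the claim.

Phase 1 emits an edge in the first round and in every fourth round after it, so its delay is $O(d)$. Phase 2 has delay $O(\mathcal T/n)$, and phase 3 has constant delay. A gap that crosses the boundary of a phase or stage is the sum of a constant number of such terms.

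**Space Complexity.** The buckets, the array $F$ and the queue take $O(n)$ space. The black box takes $O(\mathcal S)$. ∎

The next three theorems differ only in the choice of $\pi$. All of them have the space bounds of Lemma 6, and the algorithm is told only $n$ and $p$.

**Theorem 7.** *For every integer $p\ge0$, the edges of an MST can be enumerated deterministically with preprocessing in $O(p)$ and delay in $O(\mathcal T/n+h_p)$. With Theorem 1, the delay is in*
$$O(\overline\Delta+h_p)\subseteq O\big(\overline\Delta+\min(\Delta,\sqrt m,m/p)\big).$$

*Proof.* Take any order, for instance by ID, and let $d=\max(h_p,\lceil8\overline\Delta\rceil)$. Then $N(d)\le N(h_p)\le p+d$. If $L_i<n$, the number of vertices of degree at most $d$ among the first $L_i$ is at least
$$L_i-(p+d)=p+d+2(i-1)\ge i.$$
So $\pi$ is not $d$-bad, and Lemma 6 applies. ∎

This proof works for every $\pi$. The bound of Theorem 7 therefore also holds on every run of the two randomized algorithms below.

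For the first of them, assume that a uniform integer from $\{1,\dots,j\}$, $j\le n$, can be drawn in constant time. The Fisher–Yates shuffle on a lazy-initialized array then produces a uniformly random order in constant time per element (see [CZB+22]).

**Theorem 8.** *There is a constant $c$ such that, for every integer $p\ge0$, the algorithm with a uniformly random order has the following property. On every input and for every integer $d\ge1$, it meets $(cp,\;c(d+\mathcal T/n))$ with probability at least $1-q(p+d,d)$.*

*Proof.* Since $q$ is non-increasing and $\overline\Delta\le2\mathcal T/n$, we may assume $d\ge8\overline\Delta$. Then $N(d)/n\le1/8$.

Suppose that $i$ witnesses that $\pi$ is $d$-bad, and put $\ell=p+d+i-1$. Among the first $2\ell$ positions, at least $2\ell-(i-1)=p+d+\ell$ hold vertices of degree greater than $d$. There are at most $4^\ell$ ways to choose that many positions. A union bound and (2) give
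$$\Pr[\pi\text{ is }d\text{-bad}]\le\sum_{\ell\ge1}4^\ell\,q(p+d+\ell,d)\le q(p+d,d)\sum_{\ell\ge1}2^{-\ell}=q(p+d,d).$$
Now apply Lemma 6. ∎

For the expected largest delay, a random starting vertex is enough.

**Theorem 9.** *The edges of an MST can be enumerated without preprocessing, using $\lceil\log n\rceil$ random bits, so that the expected largest delay is in $O(\mathcal T/n)$ on every input. With Theorem 1, this is $O(\overline\Delta)$.*

*Proof.* Let $p=0$. Reduce the random bits modulo $n$ to obtain a vertex $s$, so that each vertex has probability at most $2/n$. Use the order $s,s+1,\dots,n,1,\dots,s-1$.

Fix $d\ge1$, and let $S$ be the set of starting vertices whose order is $d$-bad. Since $i-1<L_i/2$, each $s\in S$ starts a cyclic interval of length less than $n$ in which most vertices have degree greater than $d$. We claim that $|S|\le2N(d)$.

Repeat the sequence $1,\dots,n$ periodically, and walk through its first $Mn$ positions. At an element of $S$, select its interval and continue directly behind that interval. At any other element, advance by one. The selected intervals are disjoint, cover all $M|S|$ occurrences of $S$ in these positions, and lie within the first $M+1$ periods. Hence $M|S|\le2(M+1)N(d)$. Letting $M\to\infty$ proves the claim.

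So $\pi$ is $d$-bad with probability at most $4N(d)/n$. Let $d^*$ be the least integer $d\ge8\overline\Delta$ for which $\pi$ is not $d$-bad. It exceeds $\lceil8\overline\Delta\rceil$ by at most the number of values $d$ for which $\pi$ is $d$-bad. By (1),
$$\mathbb E[d^*]\le\lceil8\overline\Delta\rceil+\sum_{d\ge1}\frac{4N(d)}n\le\lceil8\overline\Delta\rceil+4\overline\Delta.$$
By Lemma 6, the largest delay is in $O(d^*+\mathcal T/n)$. ∎

By part 1 of Theorem 2, every run of every correct algorithm without preprocessing has largest delay at least $m/(n-1)>\overline\Delta/2$. Theorem 9 is thus optimal on every single input.

### 3.3 The Tradeoff Between Preprocessing and Delay

From now on we use the black box of Theorem 1. With preprocessing in $\Omega(m)$ the whole tree can be computed in advance, so only smaller $p$ are of interest. In this section $p\ge0$ and $d\ge1$ are integers, and $0\le\varepsilon<1$.

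**Corollary 10.** *Let $\delta$ and $A$ be as in Theorem 2, and let $p\le m/2$. Suppose that $A$ meets $(p,d)$ with probability at least $1-\varepsilon$ on every input with degree sequence $\delta$. Then on these inputs the algorithm of Theorem 8, with parameter $16p$, meets $(O(p),O(d))$ with probability at least $1-\varepsilon$. If $\varepsilon=0$, then*
$$d\ge\max(\overline\Delta/4,\;h_{16p}/16),$$
*and the deterministic algorithm of Theorem 7, with parameter $16p$, meets $(O(p),O(d))$. All constants are absolute.*

*Proof.* Part 1 of Theorem 2 gives $d\ge m/(2n)=\overline\Delta/4$. Part 2 gives $q(16p+16d,16d)\le\varepsilon$, so we can apply Theorem 8 with $16p$ and $16d$. If $\varepsilon=0$, then $N(16d)<16p+16d$, and hence $h_{16p}\le16d$. ∎

We finally express the tradeoff in the parameters used in [CN25]. Let $2n\le m\le n\Delta/2$ and $\Delta<n$. Let $\mathcal C$ be the class of inputs with $n$ vertices, at most $m$ edges and maximum degree at most $\Delta$. Call $(p,d)$ *$\varepsilon$-feasible* if $d\ge m/n$ and at least one of the following holds:
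$$\text{(a) } d\ge\Delta,\qquad\text{(b) } (p+d)\,d\ge m,\qquad\text{(c) } (p+d)\log\Big(2+\frac{dn}m\Big)\ge\log\frac1\varepsilon .$$
For $\varepsilon=0$, condition (c) never holds.

**Corollary 11.** *If $(p,d)$ is $\varepsilon$-feasible, then some Las Vegas algorithm meets $(O(p),O(d))$ with probability at least $1-\varepsilon$ on every input in $\mathcal C$. In cases (a) and (b) the algorithm is deterministic.*

*Conversely, let $p\le m/4$. If a Las Vegas algorithm that is correct on all inputs meets $(p,d)$ with probability at least $1-\varepsilon$ on every input in $\mathcal C$, then $(72p,72d)$ is $\varepsilon$-feasible.*

*Proof.* In case (a) we have $h_p\le d$. In case (b) we have $N(2d)\le m/d\le p+d$, so $h_p\le2d$. Theorem 7 covers both. In case (c), the inequality $d\ge m/n$ gives
$$\frac{N(6d)}n\le\frac m{3dn}\le\frac1{2+dn/m}.$$
Hence $q(p+6d,6d)\le\varepsilon$ by (2), and Theorem 8 applies.

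For the converse, let $D\ge2$ be even and $D<\nu\le n$. Define $H(\nu,D)$ as follows. Place $\nu$ vertices on a circle, join each to its $D/2$ nearest vertices on either side, and subdivide one edge $n-\nu$ times. This graph is simple and connected. It has maximum degree $D$, at least $\nu$ vertices of degree $D$, and $\nu D/2+n-\nu$ edges. Its degree sequence alone determines whether an input belongs to $\mathcal C$.

The graph $H(n,2\lfloor m/n\rfloor)$ belongs to $\mathcal C$ and has at least $m/2$ edges. Part 1 of Theorem 2 therefore gives $d\ge m/(4n)$.

Now put $D=16d+2\le18d$ and $\nu=\lfloor m/D\rfloor$, so that $\nu\le n$. If $D>\Delta$, then (a) holds for $(72p,72d)$. If $\nu<32(p+d)$, then $m<576\,d(p+d)$, and (b) holds for $(72p,72d)$.

Otherwise $D<\nu$, and $H(\nu,D)$ has at most $m/2+n\le m$ edges, so it belongs to $\mathcal C$. Since $16(p+d)\le\nu/2$ and $\nu\ge m/(36d)$, part 2 of Theorem 2 gives
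$$\varepsilon\ge\Big(\frac{\nu}{2n}\Big)^{16(p+d)}\ge\Big(\frac m{72dn}\Big)^{16(p+d)}.$$
This implies (c) for $(72p,72d)$. ∎

For deterministic algorithms with $p\le m/4$, the optimal delay on $\mathcal C$ is therefore
$$\Theta\Big(\frac mn+\min\Big(\Delta,\sqrt m,\frac mp\Big)\Big),$$
up to a constant factor in $p$. In the range left open in [CN25] we have $p=\Omega(\Delta)$ and $d=o(\Delta)$. There, condition (b) becomes $p\cdot d=\Omega(m)$. The corollary also shows that the $\Theta(n)$ preprocessing of [CN25, Theorem 7] is necessary for deterministic delay $O(m/n)$ whenever $\Delta=\omega(m/n)$.

Taking $\varepsilon=1/n$ in (c) shows that $O(\log n)$ preprocessing always suffices for delay $O(\overline\Delta)$ with probability $1-1/n$. Table 2 lists the optimal bounds for sparse graphs.

| Guarantee | Optimal delay without preprocessing | Optimal preprocessing for constant delay |
|---|---|---|
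| Deterministic | $\Theta(\sqrt n)$ | $\Theta(n)$ |
| With probability $1-1/n$ | $\Theta(\log n/\log\log n)$ | $\Theta(\log n)$ |
| Expected largest delay | $\Theta(1)$ | none |

*Table 2: The tradeoff for $m=2n$ and $\Delta=n-1$. For this class, the guarantees of [CN25] are delay $O(n)$ without preprocessing and, with Theorem 1, constant delay after $O(n)$ preprocessing.*

## 4 Conclusions and Future Work

For undirected weighted graphs, the wait for the first MST edges is governed by the time needed to find vertices of low degree. Probing degrees is an optimal way to find them for every degree sequence, up to constant factors. A single random starting vertex removes the dependence on the maximum degree in expectation.

Our lower bounds concern algorithms that never err, and we do not know the tradeoff when a small probability of a wrong edge is allowed. It is also open whether a deterministic algorithm can be optimal for every graph, rather than for every degree sequence. Finally, we have not treated directed graphs, where the known delay bound for rooted spanning trees [CN25] is still stated in terms of the maximum out-degree.

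## References

- [AF21] I. Adler and P. Fahey. Towards approximate query enumeration with sublinear preprocessing time. arXiv:2101.06240, 2021.
- [Bor26] O. Borůvka. O jistém problému minimálním. *Práce Moravské přírodovědecké společnosti* 3, 1926.
- [CFNS24] K. Casel, T. Friedrich, S. Neubert and M. L. Schmid. Shortest distances as enumeration problem. *Discrete Applied Mathematics*, 2024.
- [CN25] K. Casel and S. Neubert. Emit as you go: Enumerating edges of a spanning tree. arXiv:2502.10279, 2025.
- [CS21] F. Capelli and Y. Strozecki. From amortized to worst case delay in enumeration algorithms. arXiv:2108.10208, 2021.
- [CZB+22] N. Carmeli, S. Zeevi, C. Berkholz, A. Conte, B. Kimelfeld and N. Schweikardt. Answering (unions of) conjunctive queries using random access and random-order enumeration. *ACM Transactions on Database Systems*, 2022.
- [ES12] D. Eppstein and E. S. Spiro. The h-index of a graph and its application to dynamic subgraph statistics. *Journal of Graph Algorithms and Applications*, 2012.
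- [GHM26] I. Gholami, M. Hajiaghayi and D. Mittal. Linear minimum cut and near-linear single-source shortest paths. arXiv:2611.34911, 2026.
- [Gol91] L. A. Goldberg. *Efficient Algorithms for Listing Combinatorial Structures*. PhD thesis, University of Edinburgh, 1991.
- [JPRR18] F. Joos, G. Perarnau, D. Rautenbach and B. Reed. How to determine if a random graph with a fixed degree sequence has a giant component. *Probability Theory and Related Fields*, 2018.
- [KPS26] Khanna, Putterman and Song. Linear bound on the comparison complexity of minimum spanning trees, 2026. Used here in the form stated and reproved in [GHM26] and [Sun26].
- [NC24] S. Neubert and K. Casel. Incremental ordering for scheduling problems. *ICAPS*, 2024.
- [PN06] R. Paredes and G. Navarro. Optimal incremental sorting. *ALENEX*, 2006.
- [PR02] S. Pettie and V. Ramachandran. An optimal minimum spanning tree algorithm. *Journal of the ACM*, 2002.
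- [Sun26] M.-X. Sun. Near-minimum cuts and minimum cuts in weighted graphs: Structure and deterministic linear-time algorithms. arXiv:2612.41440.
- [Tay81] R. Taylor. Constrained switchings in graphs. *Combinatorial Mathematics VIII*, 1981.
- [Yao77] A. C. Yao. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.
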